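# Decoherence Time and Entanglement Lifetime of Zero-Hamiltonian Quantum Harmonic Oscillator Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open quantum harmonic oscillator with zero Hamiltonian can still oscillate through its coupling to vacuum fields. Couplings which give it a purely imaginary spectrum have been suggested for storage without dissipation. We determine how long such a memory can last. For any zero-Hamiltonian dynamics matrix, the supremum of the entanglement-breaking time over all couplings which produce that matrix is characterized by a trace-norm inequality for Hankel operators. It depends only on the minimal polynomial and is finite if and only if there is no real eigenvalue. For an even number $\nu$ of modes and a purely imaginary spectrum with all frequencies at least $\omega>0$, the longest lifetime is $1/\omega$ if $\nu=2$ and $(L\nu+O(\ln\nu))/\omega$ in general, where $L=0.6627\ldots$ is the Laplace limit. The same asymptotic formula holds for the longest mean-square decoherence time of one stored mode, at any fixed error threshold below the vacuum level. The coupling strength, the number of fields and the initial state of the other modes are unrestricted.

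## I. INTRODUCTION

A quantum memory has to keep noncommuting variables close to their initial values while the environment acts on them. In a linear quantum system, the drift and the noise caused by the environment cannot be chosen separately, because they must jointly preserve the canonical commutation relations (CCRs) [1]. Any motion produced by the environment therefore has a price in noise.

Vladimirov and Petersen [2] measured the storage quality of an open quantum harmonic oscillator (OQHO) by a mean-square decoherence time. They paid particular attention to the zero Hamiltonian, for which the dynamics matrix is skew-Hamiltonian. In [2, Section III], they singled out the couplings which make its spectrum purely imaginary, so that the response to the initial condition does not decay, and proposed to weigh this advantage against the accumulating noise. Their formula for the noise growth assumes simple eigenvalues. It does not cover the zero Hamiltonian, where every eigenvalue has even multiplicity. Subsequent work optimizes short-horizon approximations of the decoherence time [3], [4] and gives local optimality conditions at longer horizons [5].

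This leaves a natural question: *how long can a zero-Hamiltonian oscillator with a purely imaginary spectrum store quantum information?* Weakening the coupling slows down the whole evolution, so the time has to be measured in units set by the lowest frequency. An upper bound should also survive any encoding and decoding. For this reason we consider, along with the decoherence time, the time at which the evolution becomes entanglement breaking.

Entanglement-breaking times have been studied for given finite-level semigroups [6], [7] and for one-mode Gaussian channels [8]. Holevo's criterion [9] decides whether a given multimode Gaussian channel breaks entanglement. To our knowledge, the extremal problem over couplings with a prescribed spectrum has not been considered.

The present paper reduces this problem exactly to one about scalar exponential polynomials (Theorem 1). It follows that the longest lifetime is finite precisely when there is no real eigenvalue, and it has a closed form when the minimal polynomial is quadratic (Theorem 2). In this respect the imaginary spectra are worse than the real dissipative ones. We then obtain upper and lower bounds for imaginary spectra which match up to a logarithmic term (Theorems 3 and 4). Their common leading constant is the Laplace limit, known from Kepler's equation [10].

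The scalar functions involved are the two-point commutators used for decoherence in [11]. The closest work on the scalar side is the bound of Kozma and Oravecz [12] for gaps between zeros of trigonometric polynomials. Their convolution argument is used in Theorem 2 and gives the constant $\pi/4$ in place of $L$. The sharp constant requires a different construction, built from classical tools for entire functions [13].

## II. ZERO-HAMILTONIAN OPEN OSCILLATOR

As in [2], let $X=(q_1,p_1,\ldots,q_\nu,p_\nu)^{\mathrm T}$ be the $n=2\nu$ system variables, with
$$
[X,X^{\mathrm T}]=2i\Theta,\qquad \Theta:=\tfrac12 I_\nu\otimes\mathbf J,\qquad \mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
They are driven by an even number $m$ of quantum Wiener processes in the vacuum state, with Ito matrix $\Omega:=I_m+iJ$, where $J:=I_{m/2}\otimes\mathbf J$. For the zero Hamiltonian and a coupling matrix $N\in\mathbb R^{m\times n}$,
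$$
\mathrm dX=AX\,\mathrm dt+B\,\mathrm dW,\qquad A=2\Theta N^{\mathrm T}JN,\qquad B=2\Theta N^{\mathrm T}. \tag{1}
$$
The matrix $A$ is skew-Hamiltonian, that is, $A\Theta=\Theta A^{\mathrm T}$. Hence every $A^j\Theta$ is antisymmetric, and
$$
\mathrm e^{sA}\Theta\mathrm e^{rA^{\mathrm T}}=\mathrm e^{(s+r)A}\Theta. \tag{2}
$$
Since $\det(x\Theta-A\Theta)$ is the square of a real polynomial of degree $\nu$ (a Pfaffian), $A$ has a real eigenvalue whenever $\nu$ is odd.

For a real antisymmetric matrix $\Lambda$, let $\mathcal C(\Lambda)$ be the set of real symmetric matrices $D$ with $D+i\Lambda\succcurlyeq0$. Its elements are positive semi-definite, and $\mathcal C(\Lambda)=\mathcal C(-\Lambda)$. By (1),
$$
B\Omega B^{\mathrm T}=D+i\Xi,\qquad D:=BB^{\mathrm T},\qquad \Xi:=-2A\Theta, \tag{3}
$$
so that $D\in\mathcal C(\Xi)$.

Conversely, every skew-Hamiltonian $A$ and every $D\in\mathcal C(\Xi)$ arise from some coupling. Indeed, write $D+i\Xi=\sum_{j=1}^n b_jb_j^*$ and take
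$$
B:=[\operatorname{Re}b_1,-\operatorname{Im}b_1,\ldots,\operatorname{Re}b_n,-\operatorname{Im}b_n],\qquad N:=\tfrac12(\Theta^{-1}B)^{\mathrm T}.
$$
Then (3) holds, and $2\Theta N^{\mathrm T}JN=-\frac12BJB^{\mathrm T}\Theta^{-1}=A$. We call any coupling which produces $A$ a *realization* of $A$.

For $u,v\in\mathbb R^n$, define
$$
\kappa_{uv}(x):=2u^{\mathrm T}\mathrm e^{xA}\Theta v, \tag{4}
$$
so that $[u^{\mathrm T}X(x),v^{\mathrm T}X(0)]=i\kappa_{uv}(x)$ for $x\geqslant0$. By (2) and (3),
$$
\kappa_{uu}=0,\qquad u^{\mathrm T}\mathrm e^{sA}\Xi\mathrm e^{rA^{\mathrm T}}v=-\kappa_{uv}'(s+r). \tag{5}
$$

Let $\chi$ be the minimal polynomial of $A$, of degree $d$, and let $\mathcal E$ be the space of real solutions of $\chi(\mathrm d/\mathrm dx)\kappa=0$. The functions (4) are exactly the elements of $\mathcal E$. To see this, choose $u$ so that the vectors $(A^{\mathrm T})^ju$, $0\leqslant j<d$, are linearly independent. The first $d$ Taylor coefficients of $\kappa_{uv}$ can then be assigned freely through $v$. These $d$ vectors span an isotropic subspace for $\Theta$, whence $d\leqslant\nu$.

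## III. TWO MEASURES OF MEMORY TIME

The noise accumulated by time $t$ has the real covariance matrix
$$
V(t):=\int_0^t\mathrm e^{sA}D\mathrm e^{sA^{\mathrm T}}\mathrm ds.
$$
Suppose the variables to be stored are $(q_1,p_1)^{\mathrm T}=FX$, where $F:=[I_2\ \ 0]$. Let $P:=\operatorname{Re}\mathbf E(X(0)X(0)^{\mathrm T})$ and $P_1:=FPF^{\mathrm T}$. The uncertainty relation gives $\operatorname{Tr}P_1\geqslant1$, with equality for the vacuum. The mean-square deviation and the decoherence time of [2] are
$$
\Delta(t):=\|F(\mathrm e^{tA}-I_n)\sqrt P\|^2+\operatorname{Tr}(FV(t)F^{\mathrm T}),\qquad
\tau(\epsilon):=\inf\{t\geqslant0:\Delta(t)>\epsilon\operatorname{Tr}P_1\}, \tag{6}
$$
where $\|\cdot\|$ is the Frobenius norm.

The state of the whole oscillator evolves by a semigroup of Gaussian channels $\Phi_t$ with parameters $\mathrm e^{tA}$ and $V(t)$. A channel is *entanglement breaking* if its output is separable from any reference system for every input. By [9, Theorem 2] and (2), $\Phi_t$ has this property if and only if
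$$
V(t)=V_1+V_2\quad\text{for some}\quad V_1\in\mathcal C(\Theta),\quad V_2\in\mathcal C(\mathrm e^{2tA}\Theta). \tag{7}
$$
This implies the positive partial transpose condition
$$
V(t)\in\mathcal C(\Theta+\mathrm e^{2tA}\Theta), \tag{8}
$$
whose counterpart for general multimode Gaussian channels is strictly weaker than entanglement breaking [9], [14].

By the semigroup property, (7) persists at all later times. Define the *entanglement lifetime* and its largest value for a given dynamics matrix by
$$
T:=\inf\{t\geqslant0:\ (7)\text{ holds}\},\qquad T_*(A):=\sup T,
$$
where the supremum is over all realizations of $A$ with any number of fields.

If (7) holds, then $\operatorname{Tr}(FV(t)F^{\mathrm T})\geqslant\operatorname{Tr}(FV_1F^{\mathrm T})\geqslant1$. Therefore,
$$
\tau(\epsilon)\leqslant T\qquad\text{whenever}\qquad\epsilon\operatorname{Tr}P_1<1. \tag{9}
$$

## IV. LONGEST LIFETIME FOR A GIVEN DYNAMICS MATRIX

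Operators below act on the real space $L^2[0,t]$, and $\|\cdot\|_1$ is the trace norm. Let $H_t(g)$ be the Hankel integral operator with kernel $g(s+r)$. For $g\in\mathcal E$, it is self-adjoint and has rank at most $d$. We put $E_\lambda(s):=\mathrm e^{\lambda s}$ and extend the inner product $\langle\cdot,\cdot\rangle$ bilinearly to complex functions.

The following lemma adapts a minimization formula of Holevo [15, Chapter VI].

**Lemma 1.** Suppose $\Lambda$ is a real antisymmetric matrix and $y_1,y_2$ are continuous real vector functions on $[0,t]$ with $y_j(s)^{\mathrm T}\Lambda y_j(r)=0$ for all $s,r$ and $j=1,2$. Let $K$ be the operator with kernel $y_1(s)^{\mathrm T}\Lambda y_2(r)$. Then
$$
\inf_{D\in\mathcal C(\Lambda)}\int_0^t(y_1^{\mathrm T}Dy_1+y_2^{\mathrm T}Dy_2)\,\mathrm ds\leqslant2\|K\|_1 .
$$

*Proof.* Define $\Gamma(g_1,g_2):=\int_0^t(y_1g_1+y_2g_2)\,\mathrm ds$ and $G:=\Gamma\Gamma^*$. The integral to be minimized is $\operatorname{Tr}(DG)$. For $\delta>0$, let $S:=(G+\delta I)^{1/2}$ and $D:=S^{-1}|S\Lambda S|S^{-1}$, where $|\cdot|$ is the matrix absolute value. Then $D\in\mathcal C(\Lambda)$ and $\operatorname{Tr}(DG)\leqslant\|S\Lambda S\|_1$.

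As $\delta\to0$, this bound tends to $\|\sqrt G\Lambda\sqrt G\|_1$, which equals $\|\Gamma^*\Lambda\Gamma\|_1$ by the polar decomposition of $\Gamma$. The operator $\Gamma^*\Lambda\Gamma$ has zero diagonal blocks and off-diagonal blocks $K$ and $-K^*$, so its trace norm is $2\|K\|_1$. ∎

**Theorem 1.** Suppose $A$ is skew-Hamiltonian and $t>0$. Then the following statements are equivalent.

(a) The channel $\Phi_t$ is entanglement breaking for every realization of $A$.

(b) The condition (8) holds for every realization of $A$.

(c) Every $\kappa\in\mathcal E$ satisfies
$$
|\kappa(0)+\kappa(2t)|\leqslant2\|H_t(\kappa')\|_1. \tag{10}
$$

(d) There is an operator $0\preccurlyeq Q\preccurlyeq I$ on $L^2[0,t]$ such that the entire function
$$
\lambda\mapsto1+2\lambda\langle E_\lambda,QE_\lambda\rangle \tag{11}
$$
is divisible by $\chi$.

In particular, $T_*(A)$ is the infimum of the times for which (c) holds, and it depends only on $\chi$.

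*Proof.* The implication (a)⇒(b) was noted above.

(b)⇒(c). Write $\kappa=\kappa_{uv}$. Testing (8) on the vectors $u\pm iv$ gives
$$
|\kappa(0)+\kappa(2t)|\leqslant u^{\mathrm T}V(t)u+v^{\mathrm T}V(t)v
$$
for every $D\in\mathcal C(\Xi)$. By (5), Lemma 1 applies to $\Lambda=\Xi$, $y_1(s)=\mathrm e^{sA^{\mathrm T}}u$ and $y_2(s)=\mathrm e^{sA^{\mathrm T}}v$. It yields
$$
\inf_{D\in\mathcal C(\Xi)}\big(u^{\mathrm T}V(t)u+v^{\mathrm T}V(t)v\big)\leqslant2\|H_t(\kappa')\|_1, \tag{12}
$$
and (10) follows.

(c)⇒(d). By (10), the map $2H_t(\kappa')\mapsto\kappa(0)+\kappa(2t)$ is a well-defined linear functional of norm at most one on a subspace of the self-adjoint trace-class operators. The Hahn–Banach theorem provides a self-adjoint contraction $Z$ with
$$
2\operatorname{Tr}(ZH_t(\kappa'))=\kappa(0)+\kappa(2t),\qquad\kappa\in\mathcal E.
$$
Also, $2\operatorname{Tr}H_t(\kappa')=2\int_0^t\kappa'(2s)\,\mathrm ds=\kappa(2t)-\kappa(0)$. Hence $Q:=\frac12(I-Z)$ lies between $0$ and $I$ and satisfies
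$$
\kappa(0)+2\operatorname{Tr}(QH_t(\kappa'))=0,\qquad\kappa\in\mathcal E. \tag{13}
$$
For $\kappa(x)=x^j\mathrm e^{\lambda x}$, the left-hand side is the $j$th derivative of (11). Thus (13) is equivalent to the divisibility in (d).

(d)⇒(a). Take an orthonormal basis $(g_l)$ of $L^2[0,t]$ and define
$$
\mathcal V_Q(M):=\sum_lC_lMC_l^{\mathrm T},\qquad C_l:=\int_0^t\mathrm e^{sA}(\sqrt Qg_l)(s)\,\mathrm ds .
$$
This map has real coefficients and preserves positive semi-definiteness of complex matrices. The number $u^{\mathrm T}\mathcal V_Q(M)v$ is the trace of $Q$ times the operator with kernel $u^{\mathrm T}\mathrm e^{sA}M\mathrm e^{rA^{\mathrm T}}v$. Consequently,
$$
\mathcal V_Q(M)+\mathcal V_{I-Q}(M)=\int_0^t\mathrm e^{sA}M\mathrm e^{sA^{\mathrm T}}\mathrm ds. \tag{14}
$$

By (5) and (13), $u^{\mathrm T}\mathcal V_Q(\Xi)v=\frac12\kappa_{uv}(0)$ for all $u,v$, that is, $\mathcal V_Q(\Xi)=\Theta$. For $M=\Xi$, the integral in (14) equals $\Theta-\mathrm e^{2tA}\Theta$, so that $\mathcal V_{I-Q}(\Xi)=-\mathrm e^{2tA}\Theta$. Applying both maps to $D+i\Xi\succcurlyeq0$ shows that $V_1:=\mathcal V_Q(D)$ and $V_2:=\mathcal V_{I-Q}(D)$ satisfy (7). ∎

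The operator $Q$ splits the temporal modes of the noise into two parts. In the measure-and-prepare form of $\Phi_t$, one part pays for the preparation and the other for the measurement. The same splitting works for all realizations. Since only the compression of $Q$ to $\mathcal E$ matters, (d) is a semi-definite feasibility problem of order $d$.

**Theorem 2.** Suppose $A$ is skew-Hamiltonian. If it has a real eigenvalue, then $T_*(A)=+\infty$. Otherwise, let $\mu_j\pm i\omega_j$, with $\omega_j>0$ and $1\leqslant j\leqslant d/2$, be the roots of $\chi$ listed with multiplicity. Then
$$
\max_j\frac1{\mu_j}\operatorname{arsinh}\frac{\mu_j}{\omega_j}\leqslant T_*(A)\leqslant\frac\pi2\sum_j\frac1{\omega_j}, \tag{15}
$$
where a term on the left is read as $1/\omega_j$ if $\mu_j=0$. The first inequality is an equality if $d=2$.

*Proof.* For a real eigenvalue $\mu$, take $\kappa(x)=\mathrm e^{\mu x}$. Then $2\|H_t(\kappa')\|_1=|\mathrm e^{2\mu t}-1|<1+\mathrm e^{2\mu t}$, so (10) fails for every $t$.

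For a root $\lambda=\mu+i\omega$ with $\omega>0$, consider $\kappa(x)=\operatorname{Re}(c\,\mathrm e^{\lambda x})$ with $|c|=1$. If $d=2$, these functions exhaust $\mathcal E$ up to scaling. Write $\sqrt{c\lambda}\,E_\lambda=g+ih$ with real $g$ and $h$. The kernel of $H_t(\kappa')$ is $g(s)g(r)-h(s)h(r)$, and hence
$$
\begin{aligned}
4\|H_t(\kappa')\|_1^2&=4\big(\langle g,g\rangle+\langle h,h\rangle\big)^2-16\langle g,h\rangle^2\\
&=|\lambda|^2\Big(\frac{\mathrm e^{2\mu t}-1}{\mu}\Big)^2-\big(\operatorname{Im}(c\,\mathrm e^{2\lambda t}-c)\big)^2,
\end{aligned}
$$
with the case $\mu=0$ understood by continuity. Thus (10) takes the form
$$
|c\,\mathrm e^{2\lambda t}+\bar c|\leqslant|\lambda|\,\frac{\mathrm e^{2\mu t}-1}{\mu}.
$$
The maximum of the left-hand side over $c$ is $\mathrm e^{2\mu t}+1$. The inequality therefore holds for all $c$ if and only if $\tanh(\mu t)/\mu\geqslant1/|\lambda|$, that is, $t\geqslant\mu^{-1}\operatorname{arsinh}(\mu/\omega)$. This proves the lower bound and the case $d=2$.

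For the upper bound we use successive convolutions as in [12]. Let $t$ be the right-hand side of (15). Take independent random variables $\xi_j$ with values $0$ and $\pi/\omega_j$, whose probabilities are proportional to $1$ and $\mathrm e^{-\pi\mu_j/\omega_j}$. Their sum $\xi$ lies in $[0,2t]$. If $Q$ is the multiplication by $\mathbb P(\xi>2s)$, then (11) equals
$$
\mathbb E\,\mathrm e^{\lambda\xi}=\prod_j\mathbb E\,\mathrm e^{\lambda\xi_j}.
$$
The $j$th factor vanishes at $\mu_j\pm i\omega_j$, so Theorem 1(d) holds. ∎

In particular, $T_*(A)=1/\omega$ whenever $A^2=-\omega^2I_n$, which includes every two-mode matrix with spectrum $\{\pm i\omega\}$. No such oscillator keeps any entanglement beyond one radian of its rotation. By contrast, the Hurwitz matrices with a definite Hamiltonian square root, discussed in [2], have real spectra and therefore $T_*(A)=+\infty$. The zero Hamiltonian is essential here, since an isolated oscillator can have the spectrum $\{\pm i\omega\}$ with no noise at all.

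## V. UPPER BOUND FOR IMAGINARY SPECTRA

The upper bound in (15) uses only multiplication operators $Q$. We now construct a wider class of operators from lossless filters, by a factorization of Fejér–Riesz type.

**Lemma 2.** Suppose $f$ is an even entire function of exponential type at most $t$, with $f(0)=1$, $-1\leqslant f\leqslant1$ on $\mathbb R$, and $f\geqslant1$ on $i\mathbb R$. Then there is an operator $0\preccurlyeq Q\preccurlyeq I$ on $L^2[0,t]$ such that
$$
1+2\lambda\langle E_\lambda,QE_\lambda\rangle=\mathrm e^{\lambda t}f(i\lambda),\qquad\lambda\in\mathbb C. \tag{16}
$$

*Proof.* Write $f(i\lambda)=g(\lambda^2)$. The entire functions
$$
g_1(\zeta):=\frac{g(\zeta)+1}2,\qquad g_2(\zeta):=\frac{g(\zeta)-1}{2\zeta}
$$
have order at most $\frac12$ and are nonnegative on $\mathbb R$. In their Hadamard products, take one zero from each nonreal conjugate pair and half the multiplicity of each real zero. This gives factorizations $g_j=(a_j+ib_j)(a_j-ib_j)$, where $a_j,b_j$ are real entire functions of order at most $\frac12$. Put
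$$
\phi(\lambda):=\big(a_1(\lambda^2),\ b_1(\lambda^2),\ \lambda a_2(\lambda^2),\ \lambda b_2(\lambda^2)\big)^{\mathrm T}.
$$

For imaginary $\lambda$, we have $|\phi(\lambda)|^2=g_1(\lambda^2)-\lambda^2g_2(\lambda^2)=1$. For real $\lambda$,
$$
|\phi(\lambda)|^2=g_1(\lambda^2)+\lambda^2g_2(\lambda^2)=f(i\lambda)\leqslant\mathrm e^{t|\lambda|},
$$
by the standard bound for functions of exponential type which are bounded by one on $\mathbb R$ [13]. Since $\phi$ has order at most one, the Phragmén–Lindelöf theorem in each quadrant gives $|\phi(\lambda)|\leqslant\mathrm e^{t|\operatorname{Re}\lambda|/2}$ everywhere. Hence $\psi(\lambda):=\mathrm e^{\lambda t/2}\phi(\lambda)$ is bounded in the left half-plane, and $\mathrm e^{-\lambda t}\psi(\lambda)$ is bounded in the right half-plane.

Let $U:L^2(\mathbb R)\to L^2(\mathbb R,\mathbb R^4)$ be the real isometry which multiplies the transform $\int\mathrm e^{-ps}y(s)\,\mathrm ds$, $p\in i\mathbb R$, by $\psi(p)$. Define $Q$ by
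$$
\langle y,Qy\rangle:=\int_{-\infty}^0|(Uy)(s)|^2\,\mathrm ds,\qquad y\in L^2[0,t],
$$
with $y$ extended by zero. Clearly, $0\preccurlyeq Q\preccurlyeq I$.

Fix $\lambda<0$, and let $y_\lambda(s):=\mathrm e^{\lambda s}$ for $s\geqslant0$ and $y_\lambda(s):=0$ otherwise. The Paley–Wiener theorem for half-planes has two consequences.

First, the bound in the right half-plane shows that $U$ maps functions supported in $[t,\infty)$ to functions supported in $[0,\infty)$. Hence $UE_\lambda$ and $Uy_\lambda$ agree on the negative half-line.

Second, the transform of $Uy_\lambda$ is
$$
\frac{\psi(\lambda)}{p-\lambda}+\frac{\psi(p)-\psi(\lambda)}{p-\lambda},
$$
and the last term belongs to the Hardy space of the left half-plane. Hence $Uy_\lambda=\psi(\lambda)y_\lambda$ on the positive half-line.

Since $U$ is isometric, it follows that
$$
\langle E_\lambda,QE_\lambda\rangle=\frac{1-|\psi(\lambda)|^2}{-2\lambda}.
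$$
This is (16) for $\lambda<0$, and analytic continuation gives it for all $\lambda$. ∎

The remaining arguments use one family of functions. For $\ell>0$, put $\gamma:=\sqrt{1+\ell^2}$ and $b:=\gamma/\ell>1$, and define
$$
w(z):=\sqrt{\gamma^2-\ell^2z^2},\qquad G_\ell(z):=\mathrm e^{2w(z)}\frac{w(z)-1}{w(z)+1}. \tag{17}
$$
These are analytic in the plane cut along the rays $(-\infty,-b]$ and $[b,\infty)$, with the branch $\operatorname{Re}w>0$. The only zeros of $G_\ell$ are the simple zeros $\pm1$. On both banks of the cuts, $w$ is imaginary and $|G_\ell|=1$. Direct differentiation gives
$$
\frac{\mathrm d}{\mathrm d\ell}\ln G_\ell(0)=\frac{2\gamma}\ell>2. \tag{18}
$$
The equation $G_\ell(0)=1$ is equivalent to $\gamma\tanh\gamma=1$. Its solution is $\gamma=\beta:=1.1996\ldots$, and the corresponding value of $\ell$ is the Laplace limit [10]:
$$
L:=\sqrt{\beta^2-1}=\max_{x>0}\frac x{\cosh x}=0.6627\ldots
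$$

**Theorem 3.** Suppose $A$ is skew-Hamiltonian and the roots of $\chi$, listed with multiplicity, are $\pm i\omega_j$ with $\omega_j\geqslant\omega>0$. Then
$$
\omega T_*(A)\leqslant\sigma+\mathrm e\ln(2+\sigma)+2\mathrm e,\qquad\text{where}\quad\sigma:=2L\sum_{j=1}^{d/2}\frac\omega{\omega_j}\leqslant L\nu. \tag{19}
$$

*Proof.* By rescaling time, assume that $\omega=1$. Take $\ell=L$ in (17) and let $\Upsilon:=\ln|G_L|$.

*Step 1: the potential $\Upsilon$.* We have $\Upsilon\leqslant0$ on $\mathbb R$. Indeed, $\Upsilon=0$ on the cuts, and $w\in(0,\beta]$ between them. As a function of $w$, $\Upsilon$ vanishes at $0$ and $\beta$ and has derivative $2w^2/(w^2-1)$. It thus decreases on $(0,1)$ and increases on $(1,\beta)$.

For $x\geqslant b$, put $\eta:=\sqrt{L^2x^2-\beta^2}$ and $\varrho(x):=\frac2\pi(\eta-\arctan\eta)$, and let $\varrho:=0$ on $[0,b]$. Since $\beta^2<2$,
$$
0\leqslant\varrho'(x)=\frac{2L}\pi\,\frac{\eta\sqrt{\eta^2+\beta^2}}{1+\eta^2}\leqslant\frac{2L}\pi,\qquad x\geqslant b .
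$$
We claim that
$$
\Upsilon(z)=\ln|1-z^2|+\int_0^\infty\ln\Big|1-\frac{z^2}{x^2}\Big|\,\mathrm d\varrho(x). \tag{20}
$$
Both sides vanish at $z=0$. Away from the cuts and $\pm1$, both are locally the real parts of analytic functions. The derivative on the left is $-2L^2zw/(w^2-1)$. Since $L^2(1-z^2)=w^2-1$ and $L^2(x^2-z^2)=\eta^2+w^2$, the derivative on the right is
$$
-2L^2z\Big(\frac1{w^2-1}+\frac2\pi\int_0^\infty\frac{\eta^2\,\mathrm d\eta}{(1+\eta^2)(w^2+\eta^2)}\Big)=-2L^2z\Big(\frac1{w^2-1}+\frac1{w+1}\Big),
$$
which is the same. This proves (20), which extends to the cuts by continuity.

*Step 2: discretization.* The function $M(x):=\sum_j\varrho(x/\omega_j)$ vanishes on $[0,1]$, tends to infinity and satisfies $0\leqslant M'\leqslant\sigma/\pi$. Let $x_0:=1$, define $x_l$ by $M(x_l)=l$ for $l\geqslant1$, and put
$$
f_0(z):=\prod_j\Big(1-\frac{z^2}{\omega_j^2}\Big)\prod_{l\geqslant1}\Big(1-\frac{z^2}{x_l^2}\Big).
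$$
The product converges because $x_l\geqslant\pi l/\sigma$. By (20), with $h_z(x):=\ln|1-z^2/x^2|$,
$$
\ln|f_0(z)|=\sum_j\Upsilon(z/\omega_j)+\sum_{l\geqslant1}h_z(x_l)-\int_1^\infty h_z\,\mathrm dM, \tag{21}
$$
and each interval $[x_{l-1},x_l]$ has unit mass under $\mathrm dM$.

For $z=iy$ with real $y$, the function $h_z$ is nonincreasing, so the last two terms in (21) have a nonpositive total. Also, $\Upsilon(iy)\leqslant2w(iy)\leqslant2\beta+2L|y|$. Hence $\ln f_0(iy)\leqslant\beta d+\sigma|y|$. Since $|f_0(z)|\leqslant f_0(i|z|)$, the function $f_0$ has exponential type at most $\sigma$.

Now let $z\geqslant1$ be real, and put $c:=\ln(2+\sigma z)$ and $h:=\max(h_z,-c)$. The function $h$ is nonincreasing on $(0,z]$ and rises from $-c$ to $0$ on $[z,\infty)$. The difference between $h(x_l)$ and the mean of $h$ over $[x_{l-1},x_l]$ is at most the positive variation of $h$ on that interval. Therefore,
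$$
\sum_{l\geqslant1}h_z(x_l)\leqslant\sum_{l\geqslant1}h(x_l)\leqslant c+\int_1^\infty h\,\mathrm dM.
$$
For $0<\delta\leqslant\frac12$, the set $\{x>0:|1-z^2/x^2|<\delta\}$ has length $z\big((1-\delta)^{-1/2}-(1+\delta)^{-1/2}\big)\leqslant2z\delta$. Consequently,
$$
\int_1^\infty(h-h_z)\,\mathrm dM\leqslant\frac\sigma\pi\int_c^\infty2z\,\mathrm e^{-a}\,\mathrm da=\frac{2\sigma z}{\pi(2+\sigma z)}<1.
$$
Together with (21) and Step 1, these bounds give
$$
|f_0(z)|\leqslant\mathrm e(2+\sigma)z,\qquad z\geqslant1. \tag{22}
$$

*Step 3: normalization.* Let $p:=1+\lceil\ln(2+\sigma)\rceil$ and
$$
f(z):=f_0(z)\Big(\frac{\sin(\mathrm ez)}{\mathrm ez}\Big)^p .
$$
On $[-1,1]$, every factor has modulus at most one. For real $|z|\geqslant1$, (22) gives $|f(z)|\leqslant(2+\sigma)(\mathrm e|z|)^{1-p}\leqslant1$. On the imaginary axis, every factor is at least one, and $f(0)=1$.

Thus Lemma 2 applies with $t=\sigma+\mathrm ep$. The function $f(i\lambda)$ is divisible by $\chi(\lambda)$, so Theorem 1 gives $T_*(A)\leqslant\sigma+\mathrm ep$, which implies (19). ∎

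## VI. A NEARLY OPTIMAL MEMORY

We now show that the constant $L$ cannot be lowered. It is attained asymptotically by the decoherence time (6) itself, so no decoding is needed.

**Theorem 4.** Suppose $\nu$ is even, $\omega>0$ and $0<\epsilon<1$. Then there are a $\nu$-mode oscillator (1) and a zero-mean Gaussian state of its last $\nu-1$ modes with the following properties. The matrix $A$ is diagonalizable, and its eigenvalues are purely imaginary with moduli at least $\omega$. For the product of this Gaussian state with any state of the first mode having finite second moments,
$$
\omega\tau(\epsilon)\geqslant L\nu-\ln\frac{16\nu^2}\epsilon. \tag{23}
$$

*Proof.* Assume that $\omega=1$, and let $t$ be the right-hand side of (23). If $t\leqslant0$, any oscillator with the required spectrum will do, for example one of the block diagonal form used below. Let $t>0$, and put $k:=\nu/2$ and $\ell:=t/\nu<L$. By (18),
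$$
0<G_\ell(0)^k\leqslant\mathrm e^{-2k(L-\ell)}=\frac\epsilon{16\nu^2}=:\delta\leqslant\frac1{64}.
$$

*Step 1: an almost constant commutator.* We use Hermite's contour formula for interpolation. With the notation (17), let
$$
\Psi(z):=G_\ell(z)^k(w(z)+\gamma)^3 .
$$
Then $0<\Psi(0)\leqslant8\gamma^3\delta$, and $|\Psi(z)|=\ell^3|z|^3$ on both banks of the cuts. The identity $2(\operatorname{Re}\sqrt\zeta)^2=|\zeta|+\operatorname{Re}\zeta$ shows that $\operatorname{Re}w(z)\geqslant\ell|\operatorname{Im}z|$. Since $2k\ell=t$, it follows that for $0\leqslant x\leqslant2t$ the function
$$
z\mapsto\frac{\Psi(0)\,\mathrm e^{iz(x-t)}}{z\,\Psi(z)}
$$
is $O(|z|^{-4})$ at infinity in the cut plane.

Its residue at $0$ is $1$. Its residues at $\pm1$ are complex conjugates of each other, and their sum is $-\kappa_0(x)$, where $\kappa_0$ is a real solution of $(\mathrm d^2/\mathrm dx^2+1)^k\kappa_0=0$. Integration along the banks of the cuts gives
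$$
\kappa_0(x)=1+\int_{|z|\geqslant b}\mathrm e^{izx}\varphi(z)\,\mathrm dz,\qquad|\varphi(z)|\leqslant\frac{8b^3\delta}{\pi z^4},\qquad0\leqslant x\leqslant2t, \tag{24}
$$
where the integral is over real $z$ and $\varphi$ does not depend on $x$. Since $tb=\nu\gamma<1.2\nu$,
$$
t^j\int|z|^j|\varphi(z)|\,\mathrm dz\leqslant\frac{16(1.2\nu)^j\delta}{\pi(3-j)},\qquad j=0,1,2. \tag{25}
$$
In particular, $\kappa_0(0)>0.97$.

Put $\kappa:=\kappa_0/\kappa_0(0)$, so that $\kappa(0)=1$. The operator with kernel $\mathrm e^{iz(s+r)}$ has trace norm $t$. Differentiating (24) and using (25) with $\nu\geqslant2$, we obtain
$$
t\max_{[0,2t]}|\kappa'|\leqslant\frac\epsilon{10},\qquad\|H_t(\kappa')\|_1\leqslant\frac\epsilon{10},\qquad t\|H_t(\kappa'')\|_1\leqslant\frac\epsilon2. \tag{26}
$$

*Step 2: the dynamics matrix.* Let $C$ be the companion matrix of $(x^2+1)^k$. When positions are listed before momenta, $\operatorname{diag}(C,C^{\mathrm T})$ is skew-Hamiltonian and has this minimal polynomial. By Section II, $\kappa=\kappa_{uv}$ for some $u,v$. Since $2u^{\mathrm T}\Theta v=1$, this pair extends to a symplectic basis. In that basis we obtain a skew-Hamiltonian matrix $A$ for which $u$ and $v$ are the first two coordinate vectors.

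By (4) and the antisymmetry of $\mathrm e^{sA}\Theta$,
$$
F\mathrm e^{sA}=\begin{bmatrix}\kappa(s)&0&y_1(s)^{\mathrm T}\\0&\kappa(s)&y_2(s)^{\mathrm T}\end{bmatrix},\qquad y_1(0)=y_2(0)=0 .
$$
Let $\Theta'$ be the CCR matrix of the last $\nu-1$ modes. Then (2) gives
$$
y_j(s)^{\mathrm T}\Theta'y_j(r)=0,\qquad2y_1(s)^{\mathrm T}\Theta'y_2(r)=\kappa(s+r)-\kappa(s)\kappa(r). \tag{27}
$$
Every $P'\in\mathcal C(\Theta')$ is the covariance matrix of a zero-mean Gaussian state of these modes. For a product state with $P=\operatorname{diag}(P_1,P')$,
$$
\Delta(s)=(\kappa(s)-1)^2\operatorname{Tr}P_1+\sum_{j=1}^2y_j(s)^{\mathrm T}P'y_j(s)+\operatorname{Tr}(FV(s)F^{\mathrm T}). \tag{28}
$$

*Step 3: the state and the coupling.* We bound the three terms in (28) for $0\leqslant s\leqslant t$. By (26), the first is at most $(\epsilon^2/100)\operatorname{Tr}P_1$.

By the Cauchy–Schwarz inequality, the second term is at most $t\int_0^t\sum_j\dot y_j^{\mathrm T}P'\dot y_j\,\mathrm ds$. Differentiate (27) in both $s$ and $r$, and apply Lemma 1 to $\dot y_1,\dot y_2$. The infimum of this bound over $P'\in\mathcal C(\Theta')$ is at most
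$$
t\|H_t(\kappa'')\|_1+t\int_0^t\kappa'(s)^2\,\mathrm ds\leqslant\frac\epsilon2+\frac{\epsilon^2}{100}.
$$

The third term is nondecreasing in $s$. By (12) and (26), the infimum of its value at $s=t$ over $D\in\mathcal C(\Xi)$ is at most $\epsilon/5$.

Since $\operatorname{Tr}P_1\geqslant1$, we can therefore choose $P'$ and $D$, independently of $P_1$, such that
$$
\Delta(s)\leqslant0.8\,\epsilon\operatorname{Tr}P_1,\qquad0\leqslant s\leqslant t. \tag{29}
$$

*Step 4: removal of the Jordan blocks.* Replace $C$ by the companion matrix of $\prod_{j=1}^k(x^2+\omega_j^2)$, with distinct $\omega_j$ slightly larger than $1$, and keep the same basis and the same $P'$. The new matrix $A$ is skew-Hamiltonian and diagonalizable. Add to $D$ the identity matrix times the operator norm of the change in $\Xi$, so that $D\in\mathcal C(\Xi)$ still holds.

As all $\omega_j\to1$, the change in $\Delta(s)/\operatorname{Tr}P_1$ tends to zero uniformly in $s\in[0,t]$. It is also uniform in $P_1$, because $P/\operatorname{Tr}P_1\preccurlyeq\operatorname{diag}(I_2,P')$. For a small enough perturbation, (29) thus holds with $1$ in place of $0.8$, and hence $\tau(\epsilon)\geqslant t$. ∎

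For even $\nu$, consider all $\nu$-mode zero-Hamiltonian oscillators whose eigenvalues are purely imaginary with moduli at least $\omega$. Let $T_\nu$ be the supremum of $T$ over this class. Let $\tau_\nu(\epsilon)$ be the supremum of $\tau(\epsilon)$ over the same class and over initial states with finite second moments and the first mode in the vacuum. Combining (9), (19) and (23) answers the question posed in the Introduction.

**Corollary.** For all even $\nu$ and all $0<\epsilon<1$,
$$
L\nu-\ln\frac{16\nu^2}\epsilon\;\leqslant\;\omega\,\tau_\nu(\epsilon)\;\leqslant\;\omega\,T_\nu\;\leqslant\;L\nu+\mathrm e\ln(2+L\nu)+2\mathrm e .
$$

The transition at the time $L\nu/\omega$ is abrupt. Fix $0<c<L$ and let $\nu$ be large. Up to the time $(L-c)\nu/\omega$, a suitable oscillator in this class retains a position-momentum pair with relative mean-square error at most $16\nu^2\mathrm e^{-c\nu}$. At the time $(L+c)\nu/\omega$, every oscillator in the class is entanglement breaking.

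The lower bound places no limit on the size of the coupling matrix or on the energy of the auxiliary state, and the exact order of the correction to $L\nu$ is not determined here. If the eigenvalues are only required to satisfy $|\operatorname{Im}\lambda|\geqslant\omega$, Theorems 2 and 4 still give a lifetime linear in $\nu$, but they only locate its leading constant between $L$ and $\pi/4$.
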